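# Bandit Learning of Eigenvectors with Subquadratic Memory: The Regret Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online eigenvector problem a learner plays unit vectors $x_t\in\mathbb R^n$ against matrices $A_t$ and competes with the leading eigenvector of their sum. If the learner can multiply $A_t$ by a vector, then one stored vector suffices for $\tilde O(\sqrt T)$ regret against an oblivious adversary. If it sees only its gain $x_t^\top A_tx_t$, the known algorithms with $\sqrt T$ regret store an $n\times n$ matrix, and it was open whether linear memory suffices.

We show that it does not. For every $\gamma\in(0,1/6)$ and all large $T$, every randomized algorithm with $S\le n^2/(\log T)^{5/\gamma}$ bits of memory has expected regret at least $T^{2/3-\gamma}/S^{5/6}$ on some fixed sequence of rank-one matrices. Conversely, $O(n\log nT)$ bits suffice for expected regret $\tilde O(n^{1/3}T^{2/3})$ on all such sequences. Thus, ignoring factors polynomial in $n$, the optimal exponent of $T$ is $2/3$ for every memory budget between $\tilde O(n)$ and $n^{2-\delta}$ bits, for any fixed $\delta>0$.

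## 1. Introduction

The Power method finds a leading eigenvector while storing a single vector. Garber, Hazan and Ma (2015) asked how much of this economy survives when the matrices arrive online and each prediction must be made before its matrix is seen. They distinguished three approaches, which have since developed as follows.

**The Convexification Approach** The unit vector is replaced by a positive semidefinite matrix of unit trace. Matrix multiplicative weights (Tsuda et al., 2005; Arora & Kale, 2007) then has regret $O(\sqrt{T\log n})$. This approach also handles *bandit* feedback, where the learner observes only its own gain. For matrices of rank $r$, Kotłowski and Neu (2019) obtained regret $\tilde O(n\sqrt{rT})$, and Blanchard, Ostrovskii and Saha (2026) obtained $\tilde O(r\sqrt{nT})$. These algorithms maintain an $n\times n$ matrix.

**The Oracle-based Approach** Garber et al. (2015) played the leading eigenvector of the cumulative matrix after a rank-one perturbation, and proved regret $\tilde O(\sqrt{nT})$. Sketching methods later made the dependence on $n$ logarithmic (Allen-Zhu & Li, 2017; Carmon et al., 2019). They avoid matrix decompositions, but they still keep the cumulative matrix.

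**The Iterative Approach** Here one stores a vector and updates it locally, as in the algorithm of Oja (1982). Buzaglo, Garber, Hazan and Shamir (2026) showed that Oja's algorithm with a random step size has regret $\tilde O(\sqrt T)$ against every oblivious adversary. It uses linear memory and one matrix-vector product per round.

So when matrix-vector products are available, convexification can be avoided at almost no cost in regret. Buzaglo et al. asked whether the same holds under bandit feedback: can a linear-memory algorithm attain regret $\tilde O(r\sqrt{nT})$ against an oblivious adversary?

### 1.1. Our Results

With memory counted in bits, the answer is no, already for $r=1$. Our main result (Theorem 4) shows that an algorithm with $S\le n^2/(\log T)^{5/\gamma}$ bits has regret at least $T^{2/3-\gamma}/S^{5/6}$ once $T$ is large. The hard sequence is fixed in advance, and the algorithm may use unlimited time and randomness. Consequently $n^{2-\delta}$ bits do not suffice for regret $\mathrm{poly}(n)\,T^{2/3-\delta}$, whatever the polynomial. An algorithm with regret $\mathrm{poly}(n)\sqrt T$ needs almost as much memory as the convex relaxation.

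We also show that $2/3$ is the right exponent. An algorithm with $O(n\log nT)$ bits and $O(n)$ arithmetic operations per round has regret $\tilde O((r^2n)^{1/3}T^{2/3})$ whenever the matrices have trace at most $r$ (Theorem 1). Table 1 compares the results.

| Method | Feedback | Regret | Memory |
|---|---|---|---|
| Matrix multiplicative weights | matrix | $\sqrt T$ | $n^2$ numbers |
| Garber et al. (2015) | matrix | $\sqrt{nT}$ | cumulative matrix |
| Buzaglo et al. (2026) | one product | $\sqrt T$ | $n$ numbers |
| Kotłowski & Neu (2019) | bandit | $n\sqrt{rT}$ | $n^2$ numbers |
| Blanchard et al. (2026) | bandit | $r\sqrt{nT}$ | $n^2$ numbers |
| This paper, Section 3 | bandit | $(r^2n)^{1/3}T^{2/3}$ | $n$ bits |
| This paper, Section 5 (lower bound) | bandit | $T^{2/3-\gamma}/S^{5/6}$ | $S\le n^2/(\log T)^{5/\gamma}$ bits |

*Table 1. Expected regret against an oblivious adversary. The upper bounds omit constants and logarithmic factors.*

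Our two bounds differ by a factor polynomial in $n$. For $\tilde O(n)$ bits, the lower bound exceeds $\sqrt{nT}$ when $T=n^a$ with $a>8$. We do not settle shorter horizons or i.i.d. matrices.

The lower bound has two ingredients. The first is a fixed stream of $J$ linear equations in a Gaussian unknown, on which an observer with too little memory has mean squared prediction error at least $J^{-1-o(1)}$ at every equation (Section 4). The second turns each equation into a block of rounds in which the learner must pay to correct this error. The error is not worth correcting in blocks of length about $J^2$. This gives $T\approx J^3$ and regret about $J^2$.

The study of memory against samples follows Raz (2016). Sharan, Sidford and Valiant (2019) proved that Gaussian regression to accuracy $\epsilon$ with subquadratic memory needs $\Omega(n\log\log(1/\epsilon))$ samples. Dagan, Kur and Shamir (2019) proved that finding an approximate null vector in one pass needs quadratic memory. Marsden et al. (2022) and Blanchard (2024) proved polynomial tradeoffs for optimization with oracles whose answers depend on the query. Our adversary cannot react to the learner. The regret bound is reminiscent of the multiscale $T^{2/3}$ bound for bandits with switching costs (Dekel et al., 2014), although our learner switches for free.

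Two devices in Section 4 are not claimed as new: measuring progress by information conditional on an independent batch of equations, and comparing batches through posterior replicas. We recall them from 2026 OpenAI preprints on noiseless Gaussian regression, which we were unable to consult. We use no statement from that work. We prove in full the inequality we need, which allows batches of almost full rank and has a sharp leading term.

## 2. Notation and Problem Setting

We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $C$ denotes an absolute constant that may change between lines. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

Let $n\ge2$. An oblivious adversary fixes symmetric matrices $A_1,\dots,A_T$ with $0\preceq A_t\preceq I$. On round $t$ the player chooses a unit vector $x_t\in\mathbb R^n$ and observes only the number $x_t^\top A_tx_t$. Its regret is

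$$\mathrm{regret}_T=\lambda_{\max}\Big(\sum_{t=1}^TA_t\Big)-\sum_{t=1}^Tx_t^\top A_tx_t .$$

### 2.1. Memory

An *$S$-bit algorithm*, for $S\ge1$, carries one of at most $2^S$ states from each round to the next. Its prediction is a measurable function of the state, the round number and a random seed. Its next state is a measurable function of these and the observed gain. The seed is independent of the matrices and is not charged to memory.

Some bound on precision is necessary, since one exact real number can encode a whole matrix. An algorithm that stores $O(n)$ numbers of $\mathrm{polylog}(nT)$ bits each has $S=\tilde O(n)$.

## 3. An Algorithm with Linear Memory

Algorithm 1 occasionally plays a random direction and uses the observed gain in a multiplicative update of one complex vector. The analysis tracks the growth of a matrix product, as in Garber (2025) and Buzaglo et al. (2026). A small random perturbation makes the update tolerate rounding.

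---

**Algorithm 1** Bandit Power Method

1. Input: exploration rate $\alpha$, step size $\mu$, precision $\nu$.
2. Draw $\theta\in\mathbb R$ with density $\frac\pi2(1+\cosh\pi\theta)^{-1}$. Let $\varphi_1\in\mathbb C^n$ be any unit vector.
3. For $t=1,\dots,T$:
   - Before the round, draw $\zeta_t$ uniformly from the unit sphere of $\mathbb C^n$. Store $\varphi_t+\nu\zeta_t$ with rounding error at most $\nu^2$ in norm. Let $\psi_t$ be the normalization of the stored vector.
   - With probability $\alpha$, play a uniformly random real unit vector $g$ and set $H_t=\mu n\,(g^\top A_tg)\,gg^\top$.
   - Otherwise set $H_t=0$. Play the normalization of $\mathrm{Re}\,\psi_t$ with probability $\|\mathrm{Re}\,\psi_t\|^2$, and that of $\mathrm{Im}\,\psi_t$ with the remaining probability.
   - Let $G_t=\exp((1+i\theta)H_t/2)$ and $\varphi_{t+1}=G_t\psi_t/\|G_t\psi_t\|$.

---

Since $H_t$ has rank at most one, a round takes $O(n)$ operations. The only random number reused across rounds is $\theta$.

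**Theorem 1.** *Suppose $\mathrm{Tr}A_t\le r$ for all $t$, where $r\ge1$. Let $\alpha=\min\{1,(r^2n\log(nT)/T)^{1/3}\}$, $\mu=\alpha/(16r^2)$ and $\nu=(nT)^{-4}$. Then Algorithm 1 uses $O(n\log nT)$ bits and*

$$\mathbb E[\mathrm{regret}_T]=O\big((r^2n\log nT)^{1/3}\,T^{2/3}\big).$$

We need two lemmas. The first is the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel (2017), in the spectral norm.

**Lemma 1.** *For fixed Hermitian $H_1,\dots,H_T$, with $\theta$ and $G_t$ as in Algorithm 1,*

$$\lambda_{\max}\Big(\sum_tH_t\Big)\le2\,\mathbb E_\theta\log\|G_T\cdots G_1\| .$$

The second is proved in Appendix A.

**Lemma 2.** *With the parameters of Theorem 1,*

$$\mathbb E\sum_t\log\|G_t\psi_t\|\ge\mathbb E\log\|G_T\cdots G_1\|-C\log(nT).$$

*Proof of Theorem 1.* Each of the $2n$ stored real coordinates needs $O(\log nT)$ bits. The regret bound is trivial if $\alpha=1$, so assume $\alpha<1$.

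The matrix $H_t$ is independent of $(\theta,\psi_t)$. The fourth moments of the sphere give

$$\mathbb EH_t=\frac{\alpha\mu}{n+2}\,\big(2A_t+(\mathrm{Tr}A_t)I\big).\tag{1}$$

On an exploration round let $s=\mu n\,g^\top A_tg$. Then

$$\log\|G_t\psi_t\|^2\le(e^s-1)|g^\top\psi_t|^2\le\psi_t^*H_t\psi_t+s^2e^s|g^\top\psi_t|^2 .$$

In an eigenbasis of $A_t$, the variable $s/(\mu r)$ is at most a convex combination of the variables $ng_j^2$. Its moments are therefore at most those of $\chi_1^2$. Since $\mu r\le1/16$, we get $\mathbb E[s^4e^{2s}]\le C(\mu r)^4$. In the same way $\mathbb E|g^\top\psi_t|^4\le3/n^2$. By Cauchy–Schwarz,

$$\mathbb E\log\|G_t\psi_t\|^2\le\mathbb E[\psi_t^*(\mathbb EH_t)\psi_t]+C\alpha\mu^2r^2/n .$$

Convexity of $\lambda_{\max}$ and Lemmas 1 and 2 now give

$$\lambda_{\max}\Big(\sum_t\mathbb EH_t\Big)\le\sum_t\mathbb E[\psi_t^*(\mathbb EH_t)\psi_t]+CT\alpha\mu^2r^2/n+C\log(nT).$$

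Substitute (1), and note that the multiples of the identity cancel. The expected gain on round $t$ is at least $\mathbb E[\psi_t^*A_t\psi_t]-\alpha$. Hence

$$\mathbb E[\mathrm{regret}_T]\le\frac{Cn\log(nT)}{\alpha\mu}+CT\mu r^2+\alpha T=O(\alpha T).\qquad\square$$

## 4. A Stream of Equations That Is Hard to Remember

We construct a stream of linear equations from a tree of random subspaces. Each child of a node spans almost all of its parent's subspace, and any two siblings together span all of it. An observer with little memory cannot carry a subspace from one sibling to the next. We show that it then gains only a bounded amount of precision per sibling.

### 4.1. The Tree

Fix integers $L\ge2$ and $R,q\ge1$. Set $d=Lq$ and $p_h=(L+1-h)d$ for $0\le h\le L$.

The nodes of depth $h\le L$ are the sequences $v=(i_1,\dots,i_h)$ of nonnegative integers whose sum $\sigma(v)$ is at most $R$. We denote the root by $\emptyset$, the parent of $v$ by $\pi(v)$, and the children of $v$ by $v0,v1,\dots$. The leaves are the nodes of depth $L$, and we visit them in lexicographic order. Their number $J=\binom{L+R}{R}$ satisfies

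$$(L/R)^R\le J\le(L+1)^R.\tag{2}$$

Each node $v$ of depth $h\ge1$ receives an independent Haar orthogonal matrix $U_v$ of order $p_{h-1}$. Let $P_\emptyset=I_{p_0}$, and let $P_v$ consist of the first $p_h$ rows of $U_vP_{\pi(v)}$. The rows of $P_v$ are orthonormal. For a leaf $v$, let $a_v^\top$ be the first row of $P_v$.

Draw $w\sim\mathcal N(0,I_{p_0})$ independently. The equation at leaf $v$ is $(a_v,b_v)$, where $b_v=a_v^\top w$.

Let $Z_\emptyset$ be any random variable independent of $w$ and of the $U_v$. An *$S$-bit observer* has at most $2^S$ states and starts in a fixed one. At leaf $v$ it replaces its state by a function of $v$, the current state, $Z_\emptyset$, $(a_v,b_v)$ and fresh independent randomness.

For a node $v$, let $M_v$ be the state just before the first leaf at or below $v$. Let $Z_v$ consist of $Z_\emptyset$ and the orthogonal matrices on the path from the root to $v$, including $U_v$. It does not contain the matrices of earlier siblings.

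**Theorem 2.** *There is an absolute constant $C_1>0$ with the following property. Let $\beta=\frac12\log L+C_1$, and suppose that $S\le q^2$ and $\beta R\le L/4$. Then for every $S$-bit observer and every leaf $v$,*

$$I(b_v;M_v\mid Z_v)\le\beta R .$$

Since $b_v$ is a standard Gaussian independent of $Z_v$, every prediction of $b_v$ from $(M_v,a_v)$ has mean squared error at least $e^{-2\beta R}$. By (2), this is $J^{-1-o(1)}$ when $L\to\infty$ and $\log R=o(\log L)$. In contrast, an observer that remembers all past equations errs on at most $p_0$ of them.

### 4.2. Replacing a Batch of Equations

The key step compares two batches of equations: one that may have been used to form the memory, and a fresh one.

**Theorem 3.** *Let $p=k+d$, and let $q$ be an integer with $1\le q\le\min\{d/2,k\}$. Let $w\sim\mathcal N(0,I_p)$, and let $U$ be an independent Haar orthogonal matrix of order $p$. Let $M$ take at most $2^S$ values and depend arbitrarily on $(w,U)$. Let $U'$ be a Haar matrix independent of $(w,U,M)$. Write $Uw=(y,z)$ and $U'w=(y',z')$, where $y,y'\in\mathbb R^k$, and put*

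$$\Psi=I(z;M\mid y,U),\qquad\Psi'=I(z';M\mid y',U').$$

*Then, for an absolute constant $C_0>0$,*

$$\Psi'\le\Big(1+\frac{4q}d\Big)\Psi+\frac Sq+\frac d2\log\frac pd+C_0d .$$

The term $\frac d2\log\frac pd$ is what an observer gains by storing the projection of $w$ onto the first batch. Its coefficient $\frac12$ leads to the exponent $2/3$.

The proof is in Appendix B. It draws $q$ replicas of $w$ from the posterior given $(M,U,y)$. Together they pay the price $S$ of the memory only once, while each of them separately carries information $\Psi'$ relative to the fresh batch.

We also need an elementary monotonicity property.

**Lemma 3.** *Let $w\sim\mathcal N(0,I_p)$ be independent of $Z$, and let $O$ be a Haar matrix independent of $(w,Z,M)$. Put $\xi=Ow$. Then $f(i)=I(\xi_i;M\mid\xi_{<i},O,Z)$ is nondecreasing in $i$.*

*Proof.* Exchanging rows $i$ and $i+1$ of $O$ shows that $f(i)=I(\xi_{i+1};M\mid\xi_{<i},O,Z)$. This is at most $I(\xi_{i+1};M,\xi_i\mid\xi_{<i},O,Z)$. The latter equals $f(i+1)$, because the coordinates of $\xi$ are independent given $(O,Z)$. $\square$

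We can now prove Theorem 2.

*Proof.* Let $w_v=P_vw$, which is a standard Gaussian vector independent of $Z_v$. For $v\ne\emptyset$ write $U_vw_{\pi(v)}=(w_v,z_v)$, where $z_v\in\mathbb R^d$, and define

$$\Psi(v)=I(z_v;M_v\mid w_v,Z_v).$$

*Moving to a first child.* Let $v$ have depth $h\ge1$. The matrix $U_v$ is independent of $(w_{\pi(v)},Z_{\pi(v)},M_v)$. Let $f$ be the function of Lemma 3 for this triple. By the chain rule,

$$\Psi(v)=\sum_{i=p_h+1}^{p_h+d}f(i).$$

If $v$ is a leaf, it follows that

$$I(b_v;M_v\mid Z_v)=f(1)\le\Psi(v)/d.\tag{3}$$

Otherwise $M_{v0}=M_v$. The matrix $O=\mathrm{diag}(U_{v0},I_d)\,U_v$ is Haar. Moreover $O$, $U_{v0}$ and the triple above are mutually independent. Therefore

$$\Psi(v0)=\sum_{i=p_h-d+1}^{p_h}f(i)\le\Psi(v).\tag{4}$$

*Moving to the next sibling.* Let $u$ and $u'$ be consecutive children of a node $v$. The equations at or below $u$ are determined by $w_u$, $Z_u$ and the matrices strictly below $u$. Thus $M_{u'}$ is a function of $(M_u,w_u,Z_u)$ and of randomness independent of $(w,M_u,Z_u)$. By data processing,

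$$I(z_u;M_{u'}\mid w_u,Z_u)\le\Psi(u).$$

Condition on $Z_v$, and apply Theorem 3 to $w_v$ with $U=U_u$, $U'=U_{u'}$ and $M=M_{u'}$. Here $k\ge d$ and $p\le(L+1)d$. Averaging over $Z_v$ and using $S\le q^2$ gives

$$\frac{\Psi(u')}d\le\Big(1+\frac4L\Big)\frac{\Psi(u)}d+\frac1L+\frac12\log(L+1)+C_0 .$$

Set $C_1=C_0+3$. Whenever $\Psi(u)/d\le L/4$, we obtain

$$\Psi(u')\le\Psi(u)+\beta d.\tag{5}$$

The first child of the root has $\Psi=0$, since the initial state is fixed. By (4), (5) and the assumption $\beta R\le L/4$, induction gives $\Psi(v)\le\beta d\,\sigma(v)$ at every node $v\neq\emptyset$. The theorem follows from (3). $\square$

## 5. The Lower Bound for Bandit Feedback

We now prove the main result.

**Theorem 4.** *For every $\gamma\in(0,1/6)$ there is $T_0$ such that the following holds for all $T\ge T_0$ and $1\le S\le n^2/(\log T)^{5/\gamma}$. For every randomized $S$-bit algorithm in dimension $n$, there is a fixed sequence $0\preceq A_t\preceq I$ of matrices of rank at most one on which*

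$$\mathbb E[\mathrm{regret}_T]\ge\frac{T^{2/3-\gamma}}{S^{5/6}} .$$

**Corollary 1.** *Fix $a>0$ and $\delta\in(0,1/6)$. No family of algorithms with $O(n^{2-\delta}\,\mathrm{polylog}(nT))$ bits has expected regret $O(n^aT^{2/3-\delta})$ for all $n$, all $T$ and all oblivious rank-one sequences.*

*Proof.* Apply Theorem 4 with $\gamma=\delta/2$ and $T=\lceil n^{(2a+4)/\delta}\rceil$, and let $n\to\infty$. $\square$

We construct a random sequence of matrices that does not depend on the algorithm. By averaging over the seed, it suffices to bound the expected regret of deterministic algorithms on this sequence.

### 5.1. The Hard Sequence

Take the tree of Section 4, and work in dimension $m=p_0+1$. Let $\Gamma$ be an $m\times p_0$ matrix of independent standard Gaussians, and put $c_v=\Gamma a_v$ for each leaf. All the $c_v$ are orthogonal to some unit vector $x^*$, which will be the comparator.

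For integers $D\ge3$ and $K\ge1$, define

$$\epsilon=\frac{D^{2-2K}}{8m^2},\qquad\tau=\frac1{16\epsilon^2}=4m^4D^{4K-4},\qquad\kappa_k=\frac{D^{2(k-K)}}{8m}\quad(1\le k\le K).$$

Each leaf $v$ receives a block of $\tau$ rounds and an independent uniform index $k\in\{1,\dots,K\}$. On each round of the block, draw independently

$$y_t\sim\mathcal N(0,\ I-\kappa_kc_vc_v^\top),\qquad A_t=\frac{y_ty_t^\top}{4m}.$$

If $\|c_v\|^2>4m$ or $\|y_t\|^2>4m$, set $A_t=0$ instead. We will ensure that $J\tau\le T$, and we set $A_t=0$ after the last block.

The random index $k$ has a specific purpose. Theorem 2 bounds how many digits of $b_v$ are remembered, but not which ones. The index selects the digit that matters in the block.

It is convenient to remove the truncation. Define the loss

$$\ell_t=\min\{\kappa_k(c_v^\top x_t)^2,\ 1/2\}.$$

In the *ideal game*, the observed gain on a round of a block is $(1-\ell_t)g_t^2/(4m)$, where the $g_t$ are independent standard Gaussians.

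**Lemma 4.** *With the losses $\ell_t$ computed in the ideal game, the expected regret in the real game is at least*

$$\frac1{4m}\sum_{t\le J\tau}\mathbb E\ell_t-3T^2e^{-m/4}.$$

The proof is in Appendix C.

### 5.2. The Cost of One Block

To apply Theorem 2, we single out a direction that the algorithm cannot know. Let $\eta$ be a uniformly random unit vector in $\mathbb R^m$, independent of the entire game. Put

$$w=\Gamma^\top\eta,\qquad\Gamma_\perp=(I-\eta\eta^\top)\Gamma,\qquad Z_\emptyset=(\eta,\Gamma_\perp).$$

Then $w$ is a standard Gaussian vector independent of $Z_\emptyset$ and of the tree, and

$$c_v=\Gamma_\perp a_v+b_v\eta.\tag{6}$$

Hence an $S$-bit algorithm in the ideal game is an $S$-bit observer. Its fresh randomness at a leaf consists of $k$ and the $g_t$.

**Lemma 5.** *Suppose that $I(b_v;M_v\mid Z_v)\le B$ and $K\log D\ge B+6K$. Then, in the ideal game, the expected average of $\ell_t$ over the block of $v$ is at least $\epsilon/(4D^4)$.*

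*Proof.* Drop the subscript $v$, and let $b^{(k)}=D^{-k}\lfloor D^kb\rfloor$. Each value of $b^{(K)}$ has probability at most $D^{-K}$, and $H(b^{(0)})\le2$. Since $b$ is independent of $Z$,

$$\sum_{k=1}^KH(b^{(k)}\mid b^{(k-1)},M,Z)\ge K\log D-B-2\ge4K.\tag{7}$$

Now condition on the value $k$ of the block's index, which is independent of $(b,M,Z)$. Let $\varrho_k\epsilon$ be the expected average loss in the block, and let $Y$ be the sequence of gains observed in it.

*Small loss means little information.* We compare the law of $Y$ with the law obtained by replacing $b$ with $b^{(k-1)}$ in (6). Let $\ell_t'$ be the loss of $x_t$ under this replacement. Then

$$\big|\sqrt{\ell_t}-\sqrt{\ell'_t}\big|\le\Delta_t:=\sqrt{\kappa_k}\,D^{1-k}|\eta^\top x_t| .$$

The relative entropy between $\mathcal N(0,1-\ell_t)$ and $\mathcal N(0,1-\ell'_t)$ is at most

$$2(\ell_t-\ell_t')^2\le16\Delta_t^2\ell_t+4\Delta_t^4 .$$

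Note that $\kappa_kD^{2-2k}=m\epsilon$, and that $\eta$ is independent of $(x_t,\ell_t)$ under the true law. Hence $\mathbb E[\Delta_t^2\ell_t]=\epsilon\,\mathbb E\ell_t$ and $\mathbb E\Delta_t^4\le3\epsilon^2$. The comparison law depends only on $(b^{(k-1)},M,Z)$. The chain rule for relative entropy therefore gives

$$I(b^{(k)};Y\mid b^{(k-1)},M,Z)\le16\epsilon^2\tau\varrho_k+12\epsilon^2\tau=\varrho_k+\tfrac34.\tag{8}$$

*Small loss also gives a good estimate.* Choose a round $t$ of the block uniformly at random, and put

$$\hat b=-\frac{x_t^\top\Gamma_\perp a}{\eta^\top x_t}.$$

This is a function of $(M,Z,Y,t)$. By (6), $|\hat b-b|=|c^\top x_t|/|\eta^\top x_t|$.

For a fixed unit vector $x$ we have $\Pr(|\eta^\top x|<s)\le\sqrt m\,s$. Using again the independence of $\eta$,

$$\Pr(|\hat b-b|>D^{-k})\le\mathbb E\min\{1,\sqrt m\,D^k|c^\top x_t|\}\le D\,\mathbb E\sqrt{\ell_t/\epsilon}\le D\sqrt{\varrho_k}.$$

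The middle inequality also holds when $\ell_t=1/2$, since $D\sqrt{1/(2\epsilon)}\ge1$.

If $|\hat b-b|\le D^{-k}$, then $\hat b$ leaves at most three possible values for $b^{(k)}$. In any case $b^{(k-1)}$ leaves at most $D$ values. Fano's argument gives

$$H(b^{(k)}\mid b^{(k-1)},M,Z,Y)\le\log6+D\sqrt{\varrho_k}\log D.\tag{9}$$

Add (8) and (9), average over $k$, and compare with (7). Since $\log6+\frac34<3$, the average $\varrho$ of the $\varrho_k$ satisfies $\varrho+D^2\sqrt\varrho\ge1$. Thus $\varrho\ge1/(4D^4)$. $\square$

We are now ready to prove Theorem 4.

*Proof.* Terms $o(1)$ tend to zero as $T\to\infty$ for fixed $\gamma$, uniformly in $n$ and $S$.

Choosing each $A_t$ uniformly from $\{e_1e_1^\top,e_2e_2^\top\}$ forces expected regret at least $\sqrt{T/8}$, by Khintchine's inequality. We may therefore assume that $T^{2/3-\gamma}/S^{5/6}>\sqrt{T/8}$. For large $T$ this implies $S\le T^{1/5}$.

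Let $\Lambda=\log T$, and set

$$L=\lceil\Lambda^{1/\gamma}\rceil,\qquad q=\lceil\sqrt S\rceil,\qquad K=\lceil\sqrt\Lambda\rceil .$$

Then $m=L(L+1)q+1$ satisfies

$$\Lambda^2\le m\le16\Lambda^{2/\gamma}\sqrt S\le n\tag{10}$$

for large $T$. We place the instance in the first $m$ coordinates. We may assume that the algorithm plays there. Indeed, normalizing the projection of $x_t$ can only increase the gain, and the original observation can be recovered by rescaling. If the projection is zero, any vector may be played instead.

Let $\beta$ be as in Theorem 2, and let $R$ be the largest integer with

$$4m^4(L+1)^Re^{4\beta R+28K}\le T.\tag{11}$$

Since $m^4\le T^{2/5+o(1)}$, we have $R\ge1$ for large $T$. Put $B=\beta R$ and $D=\lceil e^{6+B/K}\rceil$.

By (11), $B\le\Lambda/4\le L/4$, so Theorem 2 applies. Also $B+6K\le K\log D\le B+7K$. Hence Lemma 5 applies to every leaf, and $J\tau\le T$ by (2) and (11). Lemmas 4 and 5 and (10) give, for large $T$,

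$$\mathbb E[\mathrm{regret}_T]\ge\frac{J\tau\epsilon}{16mD^4}-1=\frac{Jm\,D^{2K-6}}{32}-1.\tag{12}$$

It remains to estimate the parameters. We have $L^3\le(L+1)e^{4\beta}\le CL^3$. Thus (11) implies $L^{3R}\le T$, and in particular $R=o(\Lambda)$. The quantities $K$, $\log L$ and $\log D$ are also $o(\Lambda)$. The maximality of $R$ now gives

$$m^4L^{3R}\ge T^{1-o(1)}.$$

Next, $D^{2K}\ge e^{2B}\ge L^R$. Since $R\le\Lambda\le L^\gamma$, (2) gives

$$J\ge L^{(1-\gamma)R}\ge L^RT^{-\gamma/3}.$$

Substituting in (12) and using (10),

$$\mathbb E[\mathrm{regret}_T]+1\ \ge\ mL^{2R}\,T^{-\gamma/3-o(1)}\ \ge\ \frac{T^{2/3-\gamma/3-o(1)}}{m^{5/3}}\ \ge\ \frac{T^{2/3-\gamma/3-o(1)}}{S^{5/6}} .$$

For large $T$ the last expression exceeds $1+T^{2/3-\gamma}/S^{5/6}$. Averaging yields a fixed sequence with the stated regret. $\square$

## A. Proofs of Lemmas from Section 3

### A.1. Proof of Lemma 2

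*Proof.* The matrices $G_t$ are independent of the perturbations $\zeta_t$, so we condition on all of them. Let $G=G_T\cdots G_1$, and let $u_{T+1}$ be a top left singular vector of $G$. Put $u_t=G_t^*u_{t+1}$ and $\hat u_t=u_t/\|u_t\|$. Then $\|u_1\|=\|G\|$, and

$$|u_t^*\psi_t|=\|G_t\psi_t\|\cdot|u_{t+1}^*\varphi_{t+1}|.\tag{13}$$

Let $\mathcal G$ be the event that $|\hat u_t^*(\varphi_t+\nu\zeta_t)|\ge\nu^{3/2}$ for all $t\le T$. The variable $\hat u_t^*\zeta_t$ is independent of $\varphi_t$. It has a rotation-invariant density on $\mathbb C$ bounded by $n/\pi$. Hence $\Pr(\mathcal G^c)\le nT\nu$.

Define $F(z)=\log\max\{|z|,\nu^{3/2}\}$ and

$$X_t=F\big(\hat u_t^*(\varphi_t+\nu\zeta_t)\big)-F(\hat u_t^*\varphi_t).$$

The function $F$ is subharmonic, so $\mathbb EX_t\ge0$. Also $|X_t|\le C\log(1/\nu)$.

On $\mathcal G$, rounding and normalization change the logarithm of the overlap with $\hat u_t$ by at most $C\sqrt\nu$. Taking logarithms in (13), summing, and using $|u_{T+1}^*\varphi_{T+1}|\le1$, we get on $\mathcal G$

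$$\sum_{t=1}^T\log\|G_t\psi_t\|\ge\log\|G\|+\tfrac32\log\nu+\sum_{t=2}^TX_t-CT\sqrt\nu .$$

Off $\mathcal G$, the left side is nonnegative and the right side is at most $CT(n+\log(1/\nu))$, because $0\preceq H_t\preceq nI$. Taking expectations with $\nu=(nT)^{-4}$ proves the lemma. $\square$

## B. Proofs of Theorems from Section 4

### B.1. Proof of Theorem 3

*Proof.* Both $\Psi$ and $\Psi'$ are at most $H(M)\le S$. Let $\omega_j=2\pi^{j/2}/\Gamma(j/2)$ be the surface area of the unit sphere in $\mathbb R^j$. In this appendix $\Gamma$ is the Gamma function.

**Replicas.** Put $z_0=z$. Given $(M,U,y)$, draw $z_1,\dots,z_q$ independently of one another and of $z_0$, from the conditional law of $z$. Take $U'$ independent of all these variables.

Let $w_i=U^\top(y,z_i)$, so that $w_0=w$. Each triple $(w_i,U,M)$ has the law of $(w,U,M)$. Since $z$ is standard Gaussian and independent of $(U,y)$,

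$$\mathbb E\,\mathrm{KL}\big(P_{z_i\mid M,U,y}\,\|\,\mathcal N(0,I_d)\big)=\Psi.\tag{14}$$

In particular the $z_i$ have conditional densities. Also $\mathbb E\|z_i\|^2=d$, and conditional independence gives $\mathbb E\|z_i-z_0\|^2\le2d$.

For $1\le i\le q$, let $E_i$ be the span of $w_1-w_0,\dots,w_{i-1}-w_0$. Its dimension is almost surely $j=i-1$. Let $\rho_i$ be the distance from $w_i-w_0$ to $E_i$. This is also the distance from $z_i$ to the affine span of $z_0,\dots,z_{i-1}$.

**The replicas are not too close.** Suppose for a moment that $z_i$ were an independent standard Gaussian. The unit ball in $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$, and $d-j\ge d/2$. Hence we would have

$$\Pr(\rho_i\le s\sqrt d)\le(3s)^{d/2}\qquad\text{for }s\le1/3 .$$

Consequently $\mathbb E\max\{1,\sqrt d/\rho_i\}^{d/4}$ would be at most $2\cdot3^{d/4}$. The Donsker–Varadhan inequality and (14) transfer this to the true law:

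$$\mathbb E\log_+(\sqrt d/\rho_i)\le4\Psi/d+3.\tag{15}$$

In the other direction, $\mathbb E\log_+(\rho_i/\sqrt d)\le\mathbb E\rho_i/\sqrt d\le\sqrt2$. Thus $\log\rho_i$ is integrable.

**A reference law.** Let $\mathsf R$ be the following law of $(U,w_0,\dots,w_q)$. The pair $(U,w_0)$ has its true law, and given this pair, $z_1,\dots,z_q$ are independent with law $\mathcal N(z_0,I_d)$.

By the chain rule and (14),

$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_{U,w_0,\dots,w_q\mid M}\,\|\,\mathsf R)&=I(M;U,w_0)+\sum_{i=1}^q\Big(\Psi+\tfrac12\mathbb E\big[\|z_i-z_0\|^2-\|z_i\|^2\big]\Big)\\&\le S+q(\Psi+d/2).\end{aligned}$$

Now discard $U$, which can only decrease relative entropy. Let $r_i$ be the conditional density of $w_i$ given $w_{<i}$ under $\mathsf R$, and put

$$\mathcal D_i=\mathbb E\,\mathrm{KL}(P_{w_i\mid M,w_{<i}}\,\|\,r_i).$$

A second use of the chain rule gives

$$\frac1q\sum_{i=1}^q\mathcal D_i\le\frac Sq+\Psi+\frac d2.\tag{16}$$

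The density $r_i$ is explicit. Under $\mathsf R$, the differences $w_i-w_0$ are independent standard Gaussians in a uniformly random $d$-dimensional subspace. They are independent of $w_0$. So, given $w_{<i}$, the component of $w_i-w_0$ in $E_i$ is standard Gaussian. Its component in $E_i^\perp$ is independent of this, with uniform direction and length distributed as $\chi_{d-j}$. Therefore

$$r_i(w_i)=(2\pi)^{-d/2}\,e^{-\|w_i-w_0\|^2/2}\,\frac{\omega_{d-j}}{\omega_{p-j}}\,\rho_i^{-k}.\tag{17}$$

**A test density from the fresh batch.** We now bound each $\mathcal D_i$ from below. Write $U'w_i=(y_i',z_i')$, and let $Q'$ consist of the first $k$ rows of $U'$.

Almost surely $Q'E_i$ has dimension $j<k$. Decompose $Q'(w_i-w_0)=\xi_1+\xi_2$, where $\xi_1\in Q'E_i$ and $\xi_2\perp Q'E_i$. Given $(U',w_{<i})$, the function

$$\phi(y_i')=(2\pi)^{-j/2}e^{-\|\xi_1\|^2/2}\cdot\frac{\exp\big(-|\log(\|\xi_2\|/\sqrt d)|\big)}{2\,\omega_{k-j}\,\|\xi_2\|^{k-j}}$$

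is a probability density on $\mathbb R^k$, as integration in polar coordinates shows. It is nonincreasing in $\|\xi_1\|$ and in $\|\xi_2\|$, because $k-j\ge1$.

We have $\|\xi_1\|\le\|w_i-w_0\|$ and $\|\xi_2\|\le\rho_i$. Comparing with (17),

$$\frac{\phi(y'_i)}{r_i(w_i)}\ge\frac{\omega_{p-j}}{2\,\omega_{k-j}\,\omega_{d-j}}\;\rho_i^{\,j}\,\exp\big(-|\log(\rho_i/\sqrt d)|\big).$$

The inequality $(\log\Gamma)'(x)\le\log x$ gives $\omega_{p-j}/\omega_{k-j}\ge(2\pi/p)^{d/2}$. The bound on the volume of the ball gives $\omega_{d-j}\le C^d\,d^{-(d-j)/2}$. Hence

$$\log\frac{\phi(y_i')}{r_i(w_i)}\ge-\frac d2\log\frac pd-Cd-(j+1)\log_+\frac{\sqrt d}{\rho_i}-\log_+\frac{\rho_i}{\sqrt d}.$$

Since $j+1\le q\le d/2$, (15) yields

$$\mathbb E\log\frac{\phi(y_i')}{r_i(w_i)}\ge-\frac d2\log\frac pd-Cd-\frac{4q}d\,\Psi.\tag{18}$$

Let $f(\cdot\mid M,U',y')$ be the true conditional density of $z'$. Given $(M,w_{<i},U')$, the product $\phi(y_i')\,f(z_i'\mid M,U',y_i')$ is a probability density in $w_i$. The matrix $U'$ is independent of $(M,w_0,\dots,w_i)$, so Gibbs' inequality gives

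$$\mathcal D_i\ge\mathbb E\log\frac{\phi(y_i')}{r_i(w_i)}+\mathbb E\log f(z_i'\mid M,U',y_i').$$

The triple $(w_i,M,U')$ has the law of $(w,M,U')$. The last expectation therefore equals $\Psi'-\frac d2\log(2\pi e)$. With (18),

$$\mathcal D_i\ge\Psi'-\frac{4q}d\,\Psi-\frac d2\log\frac pd-Cd .$$

Substituting this in (16) proves the theorem. $\square$

## C. Proofs of Lemmas from Section 5

### C.1. Proof of Lemma 4

*Proof.* We use the tail bound $\Pr(\chi_m^2>4m)\le e^{-m/2}$. It applies to $\|c_v\|^2$. It also applies to $\|y_t\|^2$, since the covariance of $y_t$ is at most $I$.

When $\|c_v\|^2\le4m$ we have $\kappa_k\|c_v\|^2\le1/2$. Given the past and $c_v$, the variable $x_t^\top y_t$ then has law $\mathcal N(0,1-\ell_t)$. So the real and ideal games can be coupled to agree until the first truncation. A truncation occurs with probability at most $2Te^{-m/2}$, and the total real gain is at most $T$. The player's expected gain in the real game is thus at most

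$$\frac1{4m}\sum_{t\le J\tau}(1-\mathbb E\ell_t)+2T^2e^{-m/2}.$$

The comparator $x^*$ is orthogonal to $c_v$, so $x^{*\top}y_t$ is standard Gaussian whenever $\|c_v\|^2\le4m$. By Cauchy–Schwarz, on each round of a block,

$$\mathbb E[x^{*\top}A_tx^*]\ge\frac{1-e^{-m/2}-\sqrt3\,e^{-m/4}}{4m}.$$

Finally, $\lambda_{\max}(\sum_tA_t)\ge\sum_tx^{*\top}A_tx^*$. Subtracting the two estimates proves the lemma. $\square$
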